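# How far can depressing synapses extend critical avalanches? Power-law recovery in an annealed excitable network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The excitable network with depressing synapses of Costa, Copelli and Kinouchi left two questions open: its recovery rate depends on the number $N$ of neurons, and its measured avalanche cutoff $N^{3/4}$ was unexplained. We study the slowly driven, annealed version of this network when transmitter used $k$ steps earlier returns at rate $\alpha/k$, with $0<\alpha<1$. This rule does not contain $N$. Starting from fully recovered, supercritical synapses, we prove that the branching ratio tends to one and the density of firing neurons to zero throughout the ages $1\ll t\ll N^{1/(1-\alpha)}$, with logarithmic margins. Call a history critical up to size $s_0$ if the next avalanche has, within constant factors, the mean activity, duration tail and size tail of a critical branching process up to that size. The largest possible $s_0$ is $N^{2/(3-\alpha)}$, up to logarithmic factors. It is attained at a suitable age, or permanently if a suitable $N$-dependent exponential recovery is added. The upper bound also covers purely exponential recovery at any rate, where it is of order $N^{2/3}$. In this family, critical avalanches with cutoff exponent $3/4$ are therefore possible exactly when $\alpha\ge1/3$.

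## 1. Introduction

An excitable network produces power-law avalanches when its couplings are tuned to a critical point [1]. Synaptic depression is a natural candidate for doing this tuning, because activity weakens the couplings and silence restores them [2]. The mechanism is dissipative, however, and dissipative systems tend to hover around the critical point without settling on it [3, 4].

Costa, Copelli and Kinouchi (CCK) [5] studied a random-neighbor automaton with depressing synapses. In their simulations the fluctuations of the branching ratio decreased as $N^{-1/4}$. They pointed out two difficulties. First, the recovery rate must scale with $N$, which a synapse cannot know. Second, their avalanche cutoff scaled as $N^a$ with $a=3/4$, whereas scaling arguments gave $a=2/3$.

Later simulations and mean-field calculations found that a fixed recovery rate leaves the network slightly supercritical, and that slow recovery produces stochastic oscillations [6, 7]; see [8] for a review. Rigorous work includes excitable networks with fixed couplings [9] and mean-field limits with depression [10]. For the cutoff, the closest theorems concern epidemics tuned to criticality by hand. The exponent is $2/3$ with permanent immunity [11, 12] and $1$ with no immunity [13]. These are the mean-field values for dynamical and directed percolation. Tuned processes with other saturation mechanisms have other exponents [14].

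Here we show that both difficulties are governed by the shape of the recovery curve. In the annealed CCK network we replace exponential recovery by a power law with exponent $\alpha\in(0,1)$. Power-law adaptation is familiar in single neurons [15, 16], and waiting times of infinite mean are a classical source of aging [17]. We prove that this size-independent rule holds the branching ratio near one over a polynomially long range of ages (Theorem 1). We then determine how far the avalanche following a given history can remain critical. Every cutoff exponent $0<a\le2/(3-\alpha)$ occurs at some age (Theorem 2), and no history permits a larger one (Theorem 3). For the original exponential rule the bound is $a\le2/3$, whatever the recovery rate.

## 2. The model

We first recall the CCK model, in the annealed form in which neighbors are redrawn at every step [5]. Fix integers $K,n\ge2$, a depression fraction $0<u<1$ and a ceiling $1/K<A\le1$. Each of the $N$ neurons is quiescent, firing or refractory. Neuron $j$ has $K$ outgoing synapses of strength $P_j(t)$. At time $0$ all neurons are quiescent and $P_j(0)=A$.

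- **Driving:** if no neuron fires at time $t$, the network is *silent*, and a uniformly chosen neuron is forced to fire at time $t+1$.
- **Firing:** each synapse of a firing neuron $j$ independently chooses a uniform target and transmits with probability $P_j(t)$. A quiescent neuron that receives a transmission fires at time $t+1$.
- **Refractory time:** after firing, a neuron is refractory for $n-2$ steps and then becomes quiescent.
- **Depression and recovery:** with $\xi_j(t)$ the indicator that $j$ fires at time $t$,
$$P_j(t+1)=P_j(t)+r\,(A-P_j(t))-uP_j(t)\xi_j(t).\tag{1}$$

CCK take $r=\epsilon/(NK)$. The solution of (1) is
$$P_j(t)=A-u\sum_{i=0}^{t-1}g_{t-1-i}\,P_j(i)\xi_j(i),\tag{2}$$
where $g_k=(1-r)^k$ is the fraction of used transmitter still missing after $k$ steps. Equation (2) makes sense for any *recovery curve*, meaning a nonnegative, nonincreasing sequence with $g_0=1$. It always gives $(1-u)P_j(t)\le P_j(t+1)\le A$.

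We keep all the rules above and use (2) with
$$g_k=(1-r)^k\prod_{i=1}^k\Big(1-\frac{\alpha}{i}\Big)\asymp\frac{(1-r)^k}{(1+k)^{\alpha}},\qquad 0\le\alpha<1,\quad 0\le r<1.\tag{3}$$
The case $\alpha=0$ is the CCK rule. The case $r=0$ is the size-independent rule, with recovery rate $\alpha/k$. The ratios $g_k/g_{k-1}$ are nondecreasing, and $g$ is convex.

Let $Z_t$ be the number of firing neurons, $\rho(t)=Z_t/N$ their density, and $\sigma(t)=(K/N)\sum_jP_j(t)$ the branching ratio.

A power law can arise from mixing subcritical and supercritical avalanches [3, 4]. To exclude this, we define criticality conditionally on the past. Fix a history ending at a silent time. Let $z_k$ be the number of neurons firing $k$ steps after the next forced spike, with $z_0=1$ and $z_k=0$ once that avalanche has ended. Its size is $S=\sum_kz_k$.

**Definition.** The history is *$(\gamma,d)$-critical* if, conditionally on it,
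$$\mathbb E z_k,\qquad k\,\mathbb P(z_k>0),\qquad k\,\mathbb P(S\ge k^2)\tag{4}$$
all lie in $[1/\gamma,\gamma]$ for $1\le k\le d$.

Thus activity is conserved on average, and the duration and size tails are those of the mean-field exponents $2$ and $3/2$, up to the size $s_0=d^2$.

Throughout, $N$ is large. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $K,n,A,u,\alpha$. We put $\omega=\lceil\log^4N\rceil$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-p})$ for every $p$, uniformly in $r$ and in the times involved. We intersect polynomially many such events without comment.

## 3. Mean-field analysis

Write
$$B=AK-1>0,\qquad x_t=\sigma(t)-1,\qquad Y_t=K\sum_jP_j(t)\xi_j(t),\qquad y_t=\frac{uY_{t-1}}N .$$
Here $Y_t\le KZ_t$ is the expected number of transmissions at time $t$, and $-1\le x_t\le B$. Set $y_t=0$ and $x_t=B$ for $t\le0$. Averaging (2) over the neurons gives the exact identity
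$$x_t=B-\sum_{k\ge0}g_k\,y_{t-k}.\tag{5}$$
Let $m(h)=\sum_{k<h}g_k$. Identity (5) already limits what a size-independent curve can do.

**Proposition.** *Let $g$ be any recovery curve that does not depend on $N$.*

*(i) If $m(\infty)<\infty$, there are $k_0,\rho_0>0$, independent of $N$, such that $x_t\le B/2$ implies $\rho(t-k)\ge\rho_0$ for some $k\le k_0$.*

*(ii) If $m(\infty)=\infty$, then for fixed $N$ the long-run fraction of avalanches of size one is $1$, almost surely.*

*Proof.* (i) Choose $k_0$ with $uK\sum_{k\ge k_0}g_k\le B/4$. Then (5) gives $\sum_{k<k_0}y_{t-k}\ge B/4$.

(ii) Summing (5) up to time $2t$ gives $\sum_{i<t}Y_i\le 2KNt/(u\,m(t))=o(t)$. By the martingale law of large numbers, there are $o(t)$ transmissions up to time $t$. Hence there are $t/2-o(t)$ avalanches, and only $o(t)$ of them contain a transmission. ∎

So a size-independent curve can give criticality with vanishing activity only if its mean recovery time is infinite, and then only for a range of ages.

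For the curves (3), the relevant scales at time $t$ are
$$\tau=\min(t,1/r),\qquad L=N\tau^{\alpha-1},\qquad T=N^{1/(3-\alpha)}.\tag{6}$$
The following heuristic explains them and is not used in the proofs. Keeping $x_t$ near zero in (5) requires about $N/m(t)\asymp L$ spikes per step. A critical avalanche of duration $d$ has about $d$ spikes per step, so it lowers $\sigma$ by about $d^{2-\alpha}/N$. This equals the width $1/d$ of the critical window when $d=T$. The comparison is the attrition argument of [13], with a memory kernel.

We will use two elementary bounds:
$$m(h)\le C\min(h,1/r)^{1-\alpha}\quad(h\ge1),\qquad \sum_{i=s-h}^{s-1}Y_i\le CNh^{\alpha}\quad(1\le h\le 1/r).\tag{7}$$
The second follows from (5), since $B-x_s\le K$ and $g_{h-1}\ge ch^{-\alpha}$.

Now let $0<\alpha<1$. The generating function of $g$ is $(1-(1-r)z)^{\alpha-1}$. Its reciprocal is $1-\sum_{k\ge1}b_kz^k$, where
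$$b_k=(1-r)^k\beta_k,\qquad \beta_k=\frac{1-\alpha}{k}\prod_{i=1}^{k-1}\Big(1-\frac{1-\alpha}i\Big)\asymp k^{\alpha-2},\qquad\sum_k\beta_k=1 .$$
With $b_\infty=r^{1-\alpha}$, the $b_k$ form a probability distribution on $\{1,2,\dots,\infty\}$. Setting $x_{-\infty}=B$, we can invert (5):
$$y_t=\sum_{1\le k\le\infty}b_k\,(x_{t-k}-x_t).\tag{8}$$
The tail $\ell_k=\sum_{k<i\le\infty}b_i$ lies between the maximum and the sum of $\sum_{i>k}\beta_i$ and $r^{1-\alpha}$. Hence, for $k\ge1$ and $J\asymp\tau$,
$$\ell_k\asymp\min(k,1/r)^{\alpha-1},\qquad \sum_{1\le k\le\infty}b_k\min(1,k/J)\le C\tau^{\alpha-1}.\tag{9}$$

The positivity of the $b_k$ is an instance of Kaluza's theorem [18]. It gives a maximum principle, as for fractional derivatives [19]. We need a version that controls a whole interval before the maximum.

**Lemma 1.** *Let $0<\alpha<1$ and $1\le H\le J=\lfloor\tau/2\rfloor$. On every trajectory there is $s\in[t-J,t]$ such that $x_s\ge x_t$ and*
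$$\frac1H\sum_{i=0}^{H-1}y_{s-i}\le C\tau^{\alpha-1},\qquad \frac1H\sum_{i=0}^{H-1}(x_s-x_{s-i})^+\le C(H/\tau)^{1-\alpha}.$$

*Proof.* Let $s$ maximize $x_s+Ks/J$ over $s\le t$. The range of $x$ has length at most $K$, so $s\ge t-J$. Also $x_s\ge x_t$. Put $\psi_k=K\min(1,k/J)$ and $p_k=x_s+\psi_k-x_{s-k}$. Then $p_0=0$ and $p_k\ge0$ for all $k\le\infty$.

Since $\psi_{i+k}-\psi_i\le\psi_k$, (8) and (9) give
$$0\le y_{s-i}\le p_i-\sum_kb_kp_{i+k}+\Lambda,\qquad \Lambda=\sum_kb_k\psi_k\le C\tau^{\alpha-1}.$$
The case $i=0$ gives $\sum_kb_kp_k\le\Lambda$. For $1\le i<H$ we have $b_i\ge cH^{\alpha-2}$ and $\ell_i\le CHb_i$. The first of these gives $\sum_{i<H}p_i\le CH^{2-\alpha}\Lambda$. This proves the second claim, because $(x_s-x_{s-i})^+\le p_i$. Summing the display over $i<H$ gives
$$\sum_{i<H}y_{s-i}\le H\Lambda+\sum_{1\le i<H}\ell_ip_i\le CH\Lambda ,$$
which proves the first. ∎

## 4. Results

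The first theorem gives self-organization. It allows $r=0$, in which case $\tau=t$ and nothing in the synaptic rule depends on $N$.

**Theorem 1.** *Let $0<\alpha<1$. There are $C_0,c>0$ such that, whenever $\Theta=\min(\tau,L)\ge(\log N)^{C_0}$, w.o.p.*
$$|\sigma(t)-1|+\rho(t)\le\Theta^{-c}.$$

When $L$ is below $T$ we can locate $\sigma(t)$ and describe the avalanches.

**Theorem 2.** *Let $0<\alpha<1$. There are $C_0,\gamma,c>0$ such that, whenever $(\log N)^{C_0}\le L\le T/(\log N)^{C_0}$, the following hold w.o.p.*

*(i) The distance $\delta=1-\sigma(t)$ satisfies $1/(\omega^3L)\le\delta\le4\omega/L$.*

*(ii) The network is silent at some time in $[t,t+\lceil\omega^4L\rceil]$.*

*(iii) If it is silent at time $t$, its history is $(\gamma,\lfloor c/\delta\rfloor)$-critical. Conditionally on that history, $\mathbb P(S>s)\le e^{-c\delta^2s}+N^{-10}$ for all integers $s\ge1$.*

So the cutoff is $L^2$, up to logarithms. The restriction on $L$ is optimal in the following sense.

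**Theorem 3.** *Let $0\le\alpha<1$ and $\gamma\ge1$. There is $C_\gamma$ such that, for large $N$ and every $r\in[0,1)$, every $(\gamma,d)$-critical history satisfies*
$$d^2\le C_\gamma N^{2/(3-\alpha)}.$$

**Corollary.** *For $0<\alpha<1$, the attainable positive cutoff exponents of critical histories are exactly $0<a\le2/(3-\alpha)$. Put*
$$\tau_a=\big\lceil\big(N^{1-a/2}(\log N)^{C_0}\big)^{1/(1-\alpha)}\big\rceil .$$
*The cutoff $N^a$ is attained w.o.p., up to logarithmic factors, with $r=0$ at every age in $[\tau_a,2\tau_a]$, and with $r=1/\tau_a$ at each time $t\ge\tau_a$.*

The corollary follows by substituting these values in (6). We now prove the theorems.

### 4.1. Fluctuations of the activity

Condition on the history up to time $t$, which determines every $P_j(t+1)$. If $Z_t\ge1$, counting all transmissions gives two comparisons.

- $Z_{t+1}$ is at most a sum of independent Bernoulli variables with total mean $Y_t$.
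- $Y_{t+1}$ is at most a sum of independent variables in $[0,K]$ with total mean $\sigma(t+1)Y_t$. Here a transmission to $j$ contributes $KP_j(t+1)$.

**Lemma 2.** *For given times $0\le s\le s'$ and $0<\theta\le1$, w.o.p. $Z_{s+1}\le2Y_s+\omega$ and*
$$Y_{s'}\le Y_s+\sum_{i=s}^{s'-1}\big[K+(x_{i+1}+\theta)Y_i\big]+\omega/\theta .\tag{10}$$

*Proof.* Allowing for a forced spike, the conditional mean of $e^{Z_{s+1}}$ is at most $e^{1+2Y_s}$. This gives the first bound.

Let $\mu=\theta/K^2$ and use $e^v-1\le v(1+v)$ on $[0,1]$. The conditional mean of $e^{\mu Y_{i+1}}$ is at most $\exp(\mu K+\mu(1+x_{i+1}+\theta)Y_i)$. The associated exponential supermartingale shows that (10) fails with probability at most $e^{-\omega/K^2}$. ∎

For lower bounds we explore the activity one neuron at a time, as in [12]. Suppose that the history up to time $t-1$ and the number $Z_t\ge1$ are known. By symmetry, the firing neurons are a uniform sample of those quiescent at time $t-1$, or of all neurons after a silent step.

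Reveal them in random order. For each one, reveal its identity and the number $\zeta\in\{0,\dots,K\}$ of quiescent neurons that it newly excites, but not their identities. The values of $\zeta$ add up to $Z_{t+1}$.

Let $V_t=Z_t+\dots+Z_{t-n}$. Conditionally on everything revealed before an exploration step,
$$|\mathbb E\zeta-\sigma(t)|\le CV_t/N,\qquad \mathbb P(\zeta=0)\ge c\ \text{ if }\ \mathbb E\zeta\le 3/2,\qquad\mathbb E(\zeta-1)^2\ge c.\tag{11}$$
The first bound holds because at most $CV_t$ neurons are excluded as the firing neuron $j$ or as its targets. For the second, let $f$ be the fraction of targets still available. Then $\mathbb E\zeta\ge K\,\mathbb E[fP_j]-K^2/N$, while Jensen's inequality gives $\mathbb P(\zeta=0)\ge(1-\mathbb E[fP_j])^K$. This suffices since $K\ge2$. The third bound follows from the second if $\mathbb E\zeta\le3/2$, and from Jensen's inequality otherwise.

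Let $Q\le N$ be the number of firing neurons not yet revealed, plus the number already excited for the next time. Each exploration step changes $Q$ by $\zeta-1$. During time $t$, $Q$ goes from $Z_t$ to $Z_{t+1}$, and before the $v$-th step
$$Z_t-v+1\le Q\le KZ_t.\tag{12}$$

The next lemma says that a nearly critical network must be active, and that a network cannot remain supercritical.

**Lemma 3.** *Let $1\le M\le N$ be an integer, let $I$ be an interval of $H=\omega M$ positive times, and let $\lambda\in\{0,\omega/M\}$. Then w.o.p.*
$$\frac1H\sum_{i\in I}\Big[M(\lambda-x_i)^++\Big(\frac MN+\frac{\mathbf 1_{\lambda=0}}M\Big)Z_i\Big]\ge\frac c{\log^2N}.\tag{13}$$

*Proof.* Define $F(0)=0$ and $F'(q)=M\log(1+q)/(M+q)$. On $[0,N]$,
$$0\le F\le CM\log^2N,\qquad F''(q)\ge\frac1{1+q}-\frac{C\log N}{M+q}.$$
Put $e_i=(\lambda-x_i)^++CV_i/N$, so that $\mathbb E\zeta-1\ge\lambda-e_i$ at time $i$. By Taylor's formula and (11), the conditional mean change of $F(Q)$ in one step is at least
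$$(\lambda-e_i)F'(Q)+\frac cQ-\frac{C\log N}{M+Q}\ \ge\ \frac cQ-\frac{C\log N}{M+Q}\,(Me_i+\mathbf 1_{\lambda=0}).$$
When $\lambda=\omega/M$, we used $\lambda F'(Q)\ge\omega\log2/(M+Q)$ to absorb the last term on the left.

By (12), the steps of a non-silent time $i$ satisfy
$$\sum\frac1Q\ge\frac1K,\qquad\sum\frac1{M+Q}\le\min\Big(C\log N,\frac{Z_i}M\Big),\qquad\sum\frac{M^2}{(M+Q)^2}\le M.$$
Their conditional mean changes therefore add up to at least $c-C\log^2N\,(Me_i+\mathbf 1_{\lambda=0}Z_i/M)$. Silent times are never consecutive, and they increase $F$ from $F(0)$ to $F(1)$.

Sum over the set $I'$ obtained by removing the first $n$ times of $I$. The martingale increments have predictable bounds $CM\log N/(M+Q)$, whose squares sum to at most $CHM\log^2N$. By Azuma's inequality, the martingale is w.o.p. smaller in absolute value than any fixed multiple of $H$. The total change of $F$ is at most $CM\log^2N=o(H)$. Hence w.o.p.
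$$\sum_{i\in I'}(Me_i+\mathbf 1_{\lambda=0}Z_i/M)\ge cH/\log^2N .$$
Finally, $\sum_{I'}V_i\le(n+1)\sum_IZ_i$. ∎

**Lemma 4.** *Let $0<\alpha<1$ and $L\ge\omega$. Let $M\ge1$ be an integer with $\omega^2M^{2-\alpha}\le\tau^{1-\alpha}$. Then w.o.p. $x_t\le\omega/M$. If also $M\ge\omega L$, then w.o.p. $x_t\le-1/(\omega M)$.*

*Proof.* Put $H=\omega M\le\tau/\omega$. Since $\tau\le N^{1/(1-\alpha)}$, w.o.p. Lemmas 2 and 3 hold simultaneously for all times and intervals in $[t-\tau,t]$. Take $s$ from Lemma 1 and let $I=(s-H,s]$. Using $Z_i\le2Y_{i-1}+\omega$, we get
$$\frac1H\sum_IZ_i\le CL,\qquad\frac MH\sum_I(x_s-x_i)^+\le C\omega M^{2-\alpha}\tau^{\alpha-1}\le\frac C\omega,\qquad\frac{ML}N\le\frac1\omega .$$
Recall that $x_s\ge x_t$. If $x_t>\omega/M$, the left side of (13) with $\lambda=\omega/M$ is at most $C/\omega$. If $M\ge\omega L$ and $x_t>-1/(\omega M)$, the same is true with $\lambda=0$. Both contradict (13). ∎

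### 4.2. Self-organization: proof of Theorem 1

Define
$$t_0=\big\lceil\max(t/\omega,\ t-\omega\tau)\big\rceil.\tag{14}$$
The interval $[t_0,t]$ has polynomial length. By (3), $g_t/g_{t_0}\le C(t_0/t)^\alpha e^{-r(t-t_0)}=o(1)$, because $\tau=1/r$ whenever the second term in (14) is the larger.

Let $M=\lfloor\Theta^{(1-\alpha)/3}\rfloor$, $h=\lfloor M/\omega\rfloor$ and $\kappa=h^{(\alpha-1)/2}$. For $C_0$ large we have $\Theta^{c}\le h\le L$ and $\omega h^2\le N$. At every time in $[t_0-M,t]$, the values of $\tau$ and $L$ are at least $\tau/(2\omega)$ and $L$. So Lemma 4 applies there and gives $x\le1/h$ w.o.p.

*Activity.* For $s'\in[t_0-1,t]$, apply (10) with $\theta=1/h$, starting at the time in $[s'-h,s')$ where $Y$ is smallest. By (7),
$$Y_{s'}\le\frac3h\sum_{i=s'-h}^{s'-1}Y_i+(K+\omega)h\le CN\kappa^2 .$$
In particular, Lemma 2 gives $\rho(t)\le C\kappa^2$.

*Lower bound on $x_t$.* Let $s$ be the last time in $[t_0,t]$ with $x_s\ge-2\kappa$, or $s=t_0$ if there is none. Split (5) as
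$$x_t=B-\frac uN\sum_{i<s}g_{t-1-i}Y_i-\frac uN\sum_{i=s}^{t-1}g_{t-1-i}Y_i .$$
If $x_s\ge-2\kappa$, the first subtracted term is at most $B-x_s\le B+2\kappa$. Otherwise $s=t_0$, and monotonicity of $g_k/g_{k-1}$ bounds that term by $Kg_t/g_{t_0}\le B$.

For $s\le j<t$, (10) with $\theta=\kappa$ gives
$$\sum_{i=j}^{t-1}(Y_i-K/\kappa)\le(Y_j+\omega/\kappa)/\kappa\le CN\kappa .$$
The sum $\sum_{i=s}^{t-1}g_{t-1-i}(Y_i-K/\kappa)$, if not empty, is a convex combination of these sums. So the second subtracted term is at most
$$C\kappa+\frac{Cm(t)}{N\kappa}\le C\kappa+\frac C{L\kappa}\le C\kappa .$$
Thus $|x_t|+\rho(t)\le C\kappa\le\Theta^{-c}$. ∎

### 4.3. Critical avalanches: proof of Theorem 2

Take $C_0$ at least as large as in Theorem 1, and large enough that
$$\omega^{20}L^{2-\alpha}\le N/L=\tau^{1-\alpha},\qquad\text{and hence}\qquad\tau\ge\omega^{20}L^2.\tag{15}$$
Put $\delta_0=1/(\omega^3L)$ and $H=\lceil\omega^4L\rceil$. All bounds in Steps 1–3 hold w.o.p.

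*Step 1: the network is slightly subcritical.* At times within $\tau/2$ of $t$, the values of $\tau$ and $L$ change by at most a factor $2$. Lemma 4 with $M=\lceil2\omega L\rceil$ gives $x\le-2\delta_0$ at all these times.

By (7), $Y\le CL\le K/\delta_0$ at some time in $[t-\tau/2,t-\tau/3]$. For $s'\in[t-\tau/3,t+H]$, apply (10) with $\theta=\delta_0$, starting at the last time $s\le s'$ with $Y_s\le K/\delta_0$. All summands after the first are negative, so
$$Y_{s'}\le K/\delta_0+K+\omega/\delta_0\le CH.\tag{16}$$
By Lemma 2, also $V_i/N\le CH/N\le\delta_0/\omega$ for $t\le i\le t+H$.

*Step 2: the branching ratio varies slowly.* For $t-\tau/4\le s\le t$ and $0\le h\le H$,
$$x_{s+h}-x_s=\sum_{k\ge0}(g_k-g_{k+h})y_{s-k}-\sum_{k<h}g_ky_{s+h-k}.$$
We have $\sum_k(g_k-g_{k+h})\le m(h)$. So by (16), the terms with $k\le\tau/13$ in both sums contribute at most $CHm(H)/N$. For $k>\tau/13$ we have $g_k-g_{k+h}\le h(r+\alpha/k)g_k\le CHg_k/\tau$, and $\sum_kg_ky_{s-k}\le K$. Hence, by (15),
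$$|x_{s+h}-x_s|\le CH^{2-\alpha}/N+CH/\tau\le\delta_0/\omega.\tag{17}$$

*Step 3: the network is not too subcritical.* Let $\bar x_s$ and $\bar y_s$ be the averages of $x$ and $y$ over $(s-H,s]$. They also satisfy (8). Take $t_0$ from (14). Theorem 1, applied at each time in $[t_0-H,t]$, gives $|\bar x|\le\varepsilon$ on $[t_0,t]$, where $\varepsilon=L^{-c}=o(1)$.

Suppose $x_t<-4\omega/L$. Then $\bar x_t<-3\omega/L$ by (17). Put $J=\lfloor\tau/5\rfloor$ and let $s$ minimize $\bar x_s-2\varepsilon s/J$ on $[t_0,t]$. Then $s\ge t-J$, $\bar x_s\le\bar x_t<0$, and
$$\bar x_{s-k}-\bar x_s\ge\begin{cases}-2\varepsilon\min(1,k/J),&k\le s-t_0,\\ -1,&s-t_0<k<s,\\ B,&s\le k\le\infty.\end{cases}$$

The middle range has $b$-mass $o(\tau^{\alpha-1})$. Indeed, if $t_0=\lceil t/\omega\rceil$, its mass is at most $Ct_0t^{\alpha-2}$. Otherwise $s-t_0\ge\omega\tau/2$, and its mass is at most $C(\omega\tau)^{\alpha-1}$. So (8) and (9) give $\bar y_s\ge c\tau^{\alpha-1}$, that is,
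$$\sum_{i=s-H}^{s-1}Y_i\ge cHL .$$

On the other hand, (17) gives $x\le-2\omega/L$ on $(s-H,s]$. Then (10) with $\theta=\omega/L$, together with (16), gives
$$\frac\omega L\sum_{i=s-H}^{s-1}Y_i\le Y_{s-H}+KH+L\le CH .$$
The two bounds are incompatible. With Step 1, this proves (i).

*Step 4: comparison with a branching process.* By (11) and Steps 1–2, w.o.p. every exploration step at times $t,\dots,t+H$ satisfies
$$1-2\delta\le\mathbb E\zeta\le1-\delta/2.\tag{18}$$
Whether (18) holds is known before the step is taken. Define a modified avalanche that switches to independent $\mathrm{Binomial}(K,(1-\delta)/K)$ offspring at the first violation. Its mean activity shrinks by a factor of at least $1-\delta_0$ per generation. So it survives $H-1$ generations with probability at most $N(1-\delta_0)^{H-1}\le CNe^{-\omega}$. This proves (ii).

By Markov's inequality, the history up to time $t$ w.o.p. has the following property: if $Z_t=0$, the next avalanche differs from its modification with conditional probability at most $N^{-10}$. Since $Z\le N$ and $\delta\ge1/N$, it suffices to prove (iii) for the modification. The second-moment bound below makes the error in $\mathbb Ez_k$ negligible as well.

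*Step 5: the three laws.* By (18), $(1-2\delta)^k\le\mathbb Ez_k\le1$. Each exploration step raises $Q^2$ by at most $K^2$ in conditional mean, so $\mathbb Ez_k^2\le1+K^2k$. For $1\le k\le1/\delta$ we get $\mathbb Ez_k\ge c$ and, by Cauchy–Schwarz, $\mathbb P(z_k>0)\ge c/k$.

By (11) and (18), $\mathbb P(\zeta\ge2)\ge c$. Therefore $\mathbb E(1-\theta)^\zeta\ge1-\theta+c\theta^2$ for $0\le\theta\le1$. Iterating gives $\mathbb P(z_k>0)\le\theta_k$, where $\theta_0=1$ and $\theta_{k+1}=\theta_k-c\theta_k^2$. Hence $\mathbb P(z_k>0)\le C/k$.

It follows that $\mathbb E\min(S,k^2)\le k+k^2\,\mathbb P(z_k>0)\le C_1k$, and so $\mathbb P(S\ge k^2)\le C_1/k$.

For the lower bound, let $S'=\sum_{i<C_2k}z_i$. Choose the integer $C_2$ so that $\mathbb ES'\ge2C_1k$ whenever $C_2k\le1/\delta$. Then $\mathbb E[S';S'\ge k^2]\ge C_1k$ and $\mathbb ES'^2\le Ck^3$. Cauchy–Schwarz gives $\mathbb P(S\ge k^2)\ge c/k$.

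Finally, $S>s$ requires the first $s$ increments $\zeta-1$ to have a nonnegative sum. By (18) and Azuma's inequality, this has probability at most $e^{-c\delta^2s}$. ∎

### 4.4. The largest cutoff: proof of Theorem 3

The heuristic of Section 3 does not suffice here, because recovery from earlier spikes might offset the depression caused by the avalanche. We show that criticality at short times leaves too little recovery for that. Only the first two conditions in (4) are used, and constants may now depend on $\gamma$.

We may assume $d\ge T$. Replacing $d$ by $\min(d,\lfloor T^2\rfloor)$, we may also assume $d\le T^2$. Condition on the history, let the forced spike occur at time $0$, and switch off the drive afterwards. Then $Z_k=z_k$ and
$$\sigma(k)=\phi_k-\frac uN\sum_{i=0}^{k-1}g_{k-1-i}Y_i,\qquad\phi_k=AK-\frac uN\sum_{i<0}g_{k-1-i}Y_i .\tag{19}$$
The deterministic sequence $\phi_k\in(0,K]$ is nondecreasing and concave, because $g$ is nonincreasing and convex. Since $g_{k+1}\le(1-r)g_k$, it also satisfies
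$$\phi_{k+1}-\phi_k\ge r(AK-\phi_k).\tag{20}$$

*Step 1: the products $\Pi_k=\phi_0\cdots\phi_k$ are bounded at short times.* The two comparisons of Section 4.1 give $\mathbb EZ_{k+1}\le\mathbb EY_k\le\Pi_k$. So $\Pi_k\ge1/\gamma$ for $k<d$. They also give
$$\mathbb EY_{k+1}^2\le\phi_{k+1}^2\,\mathbb EY_k^2+K\Pi_{k+1},\qquad\mathbb EZ_{k+1}^2\le\mathbb EY_k^2+\mathbb EY_k .$$
Since $\mathbb EY_0^2\le K\Pi_0$, induction yields $\mathbb EY_k^2\le K\gamma(k+1)\Pi_k^2$ for $k<d$.

Let $h=\lfloor\eta T\rfloor$ for a small constant $\eta\le1/4$, and put $D=2\gamma^2K^{n+1}$. Suppose that $j\le3h$ is the first index with $\Pi_j>D$. Then $j>n$. The second moments of $Y_0,\dots,Y_{j-1}$ and $Z_0,\dots,Z_j$ are at most $Ch$, with $C$ independent of $\eta$. For $n<k\le j$, (11), (19) and Cauchy–Schwarz give
$$\mathbb EZ_{k+1}\ge\mathbb E\big[Z_k(\sigma(k)-CV_k/N)\big]\ge\phi_k\,\mathbb EZ_k-Ch^{2-\alpha}/N .$$
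Divide by $\Pi_k\ge1/\gamma$ and sum. For $\eta$ small enough,
$$\frac{\mathbb EZ_{j+1}}{\Pi_j}\ge\frac{\mathbb EZ_{n+1}}{\Pi_n}-C\eta^{3-\alpha}\ge\frac1{2\gamma K^{n+1}} .$$
This gives $\mathbb EZ_{j+1}>\gamma$, a contradiction. Hence $1/\gamma\le\Pi_k\le D$ for all $k\le3h$.

*Step 2: recovery is slow.* By monotonicity, $\phi_h^{h+1}\ge\Pi_h$ and $\phi_{2h}^h\le\Pi_{3h}/\Pi_{2h}$. Therefore
$$1-C/T\le\phi_h\le\phi_{2h}\le1+C/T .$$
Concavity then gives $\phi_{k+1}-\phi_k\le C/T^2$ for $k\ge2h$. Taking $k=2h$ in (20) gives $r\le C/T^2$. Since $T\le d\le T^2$, we conclude that
$$\phi_k\le1+Cd/T^2,\qquad g_k\ge cd^{-\alpha}\qquad(0\le k\le d).\tag{21}$$

*Step 3: a long avalanche exhausts the synapses.* Let $U_k=\sum_{0\le i<k}Y_i$. By (19) and (21), $\sigma(k)-1\le Cd/T^2-cU_k/(Nd^\alpha)$ for $k\le d$. Also $\mathbb EY_k\le K\gamma$ and $\sum_{k=1}^dU_kY_{k-1}\ge U_d^2/2$. Hence
$$0\le\mathbb EY_d\le K+\sum_{k=1}^d\mathbb E\big[(\sigma(k)-1)Y_{k-1}\big]\le\frac{Cd^2}{T^2}-\frac{c\,\mathbb EU_d^2}{Nd^{\alpha}} .$$

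The sum $\sum_{d/2\le k<d}Y_k$ has mean at least $cd$, because $\mathbb EY_k\ge\mathbb EZ_{k+1}\ge1/\gamma$. It vanishes unless $Z_{\lceil d/2\rceil}>0$, an event of probability at most $2\gamma/d$. So $\mathbb EU_d^2\ge cd^3$ by Cauchy–Schwarz. Using $N=T^{3-\alpha}$, we obtain
$$(d/T)^{3-\alpha}\le C\,(d/T)^2 .$$
Since $\alpha<1$, this gives $d\le CT$. ∎

## 5. Discussion

CCK compared their model with three features of self-organized quasi-criticality [3, 4]. The theorems bear on each.

- **A) Fluctuations.** With power-law recovery the branching ratio concentrates at one, with no factor of $N$ in the rule and no tuning of $A$, $K$ or $u$ beyond $AK>1$. At the largest cutoff, $|\sigma-1|$ is $N^{-1/(3-\alpha)}$ up to logarithms. This is smaller than the $N^{-1/4}$ measured in [5].
- **B) Universality class.** Exponential recovery cannot carry critical avalanches past the dynamical percolation scale $N^{2/3}$, so it never reaches the directed percolation scale $N$. Power-law recovery gives a continuous family of maximal exponents $2/(3-\alpha)$ between the two.
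- **C) Tuning.** For $r=0$, critical avalanches occur over a polynomially wide range of ages, but their cutoff depends on the age. For $\alpha=1/3$, and ignoring logarithms, Theorem 2 covers the ages from $N^{15/16}$ to $N^{3/2}$, and the cutoff starts at $N^{3/4}$. By the Proposition, no size-independent recovery curve can make this regime permanent.

These results have limits. They concern redrawn targets, with depression acting on the firing neuron. They do not cover fixed wiring, or the variant described in [6] in which randomly chosen synapses are depressed. For $\alpha=0$ we prove only the upper bound. For $\alpha>0$, the upper bound and the construction differ by a power of $\log N$ that we have not optimized, so the theorems give no numerical prediction at simulated sizes.

Theorem 3 also concerns the avalanche law given the past, whereas a simulation pools many histories. For the exponential rule studied here, a pooled cutoff exponent $3/4$ would have to be a finite-size effect, or come from histories that are not critical up to that size.

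In conclusion, the tail of the recovery curve determines how far depressing synapses can extend critical avalanches in this network. Changing the rate of exponential recovery cannot raise the cutoff exponent above $2/3$, while a power-law tail can give any positive exponent below $1$.
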